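# The cost of choosing a subspace in equality constrained quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study how well an algorithm can choose the subspace in which an equality constrained quadratic program is solved. The Hessian $B$ and the constraint matrix $A$ are accessed by matrix–vector products, and arithmetic is exact. On each individual problem, the algorithm is compared with the smallest KKT residual available in subspaces built from the data with $k$ products. Without constraints, a Krylov method attains this residual with $k+1$ products. We show that with constraints the cost is governed by the rank $r$ of the commutator of $B$ and $AA^T$. A new randomized method attains the residual with $O((r+1)k)$ products, and the order $rk$ is necessary once $k$ exceeds a constant multiple of $r$. The rank is small if the constraints are few or if $B$ is a limited-memory BFGS matrix. If the rank is unrestricted, the cost is $2^{\Theta(k)}$. For every $\delta\in(0,1)$ and infinitely many $n$, we construct a random strictly convex problem in $n$ variables which a problem-dependent short recurrence solves to accuracy $2^{-n}$ with $O(\delta^{-1}\log n)$ products. Yet every algorithm using $n^{1-\delta}$ products fails to halve its residual with probability at least $3/4$.

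**Keywords** Equality constrained optimization · SQP subproblem · Subspace techniques · Instance optimality · Low rank commutator · Lower complexity bounds

**Mathematics Subject Classification** 90C20 · 90C55 · 90C60 · 65F10

## 1 Introduction

Our starting point is the equality constrained problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c_j(x)=0,\quad j=1,\dots,m. \tag{1}$$

Each iteration of Sequential Quadratic Programming (SQP) for (1) leads to a subproblem

$$\min_{d\in\mathbb R^n}\ g^Td+\frac12 d^TBd \tag{2a}$$

$$\text{subject to}\quad A^Td+c=0, \tag{2b}$$

where $B$ is symmetric and the columns of $A\in\mathbb R^{n\times m}$ are the constraint gradients. We judge a step $d$ and a multiplier $\lambda$ by the Karush–Kuhn–Tucker (KKT) residual

$$\operatorname{res}(d,\lambda)=\left(\|Bd+A\lambda+g\|^2+\|A^Td+c\|^2\right)^{1/2}.$$

For large problems, Yuan [22] advocated restricting (2) to a subspace of low dimension. Grapiglia et al. [9] developed a trust region method of this kind, whose subspace grows with the iterations. Lee et al. [13] kept the dimension bounded by using limited-memory BFGS matrices. With few constraints, their subspace contains the full SQP step. With many constraints, they retain only the most violated ones. They identify the choice of the subspace as the central issue, and leave other choices and their analysis for future work.

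For unconstrained quadratic problems this issue is settled. The Krylov subspace contains every vector that can be built from $g$ with a given number of products. Hence the conjugate gradient method and its minimal residual variant [17] are optimal on each individual problem. We ask whether any way of choosing subspaces has a comparable property for (2).

Earlier work answers different questions. Nemirovsky [15] proved the optimality of Krylov information for a single operator, and Faber and Manteuffel [8] determined when optimal iterates for a single matrix obey short recurrences. Worst-case bounds for affinely constrained problems are given in [16,19], and lower bounds for randomized linear solvers in [5,7,20]. These bounds do not say whether an algorithm can exploit an easy problem. Closest to our question is the multipreconditioned GMRES method of Greif et al. [10]. Its complete search space, which consists of polynomials in noncommuting matrices, can grow exponentially and is truncated in practice. We know of no earlier proof that such growth cannot be avoided.

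Let $\rho_k$ be the smallest residual available in subspaces built with $k$ products (Definition 1), and put

$$M=AA^T,\qquad C=MB-BM,\qquad r=\operatorname{rank}C.$$

We prove the following results.

1. A randomized method attains $\rho_k$ with at most $7(r+2)(k+2)$ products, with probability one. We have $r\le 2m$ in general, and $r\le4\bar m$ for a limited-memory BFGS matrix with $\bar m$ pairs. Thus either of the two hypotheses in [13, Theorem 1] suffices by itself for a nearly optimal choice of subspace.
2. For $r\ge8$ and $k\ge5r$, every algorithm that attains $\rho_k$ on all problems with commutator rank at most $r$ needs $\Omega(rk)$ products.
3. If $r$ is unrestricted, $2^{\Theta(k)}$ products are necessary and sufficient. A problem may be solvable with $O(\log^2n)$ products, while $\Omega(n/\log^2n)$ products are needed even to halve its residual without advance knowledge of the right subspace.

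All results concern the subproblem (2), count products, and assume exact arithmetic. The lower bounds hold for arbitrary randomized algorithms, already for positive definite $B$ and orthonormal constraint gradients.

Section 2 reviews the unconstrained case and defines $\rho_k$. The new method is presented in Sect. 3, and the lower bounds are proved in Sect. 4. Section 5 gives examples, and Sect. 6 concludes. Unmarked norms are Euclidean or spectral norms, and "uniform" refers to Haar probability measure.

## 2 Subspace schemes with and without constraints

Suppose first that $m=0$ and $B\succ0$. Starting from $g$, any $k$ products and any linear combinations yield vectors in

$$\operatorname{span}\{g,Bg,\dots,B^kg\}. \tag{3}$$

The conjugate gradient method minimizes (2a) over (3), and MINRES [17] minimizes the residual over it, each with $k+1$ products. A conjugate gradient step needs only the span of the current gradient and the previous step. This observation underlies the subspace methods in [21,22].

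With constraints, one needs a subspace for the steps and another for the multipliers.

**Definition 1** A *subspace scheme* starts with $\mathcal T=\operatorname{span}\{g\}$ and $\mathcal P=\operatorname{span}\{c\}$. Each of its products enlarges one of these spaces in one of three ways:

- $Bv$ is added to $\mathcal T$, for some $v\in\mathcal T$;
- $A^Tv$ is added to $\mathcal P$, for some $v\in\mathcal T$;
- $A\mu$ is added to $\mathcal T$, for some $\mu\in\mathcal P$.

The scheme returns a pair $(d,\lambda)\in\mathcal T\times\mathcal P$. For a given problem (2), $\rho_k$ is the infimum of $\operatorname{res}(d,\lambda)$ over all schemes with at most $k$ products.

The choices made by a scheme may depend on the problem in any way, just as in the optimality property of (3). When started at the origin without an external preconditioner, the usual iterative methods [4] are subspace schemes. They include MINRES on the KKT system, projected conjugate gradients with inner Krylov iterations, and inexact Uzawa and augmented Lagrangian methods with arbitrary parameters.

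Exhaustive search gives a first bound.

**Proposition 1** *A deterministic algorithm finds a pair with residual at most $\rho_k$ using at most $2^{k+3}$ products.*

*Proof* Apply to $g$ and to $c$ every word in $B,A,A^T$ of length at most $k+1$ whose dimensions match. Each word has at most two extensions by one letter, so this takes at most $2(2+\dots+2^{k+1})\le2^{k+3}$ products. The words of length at most $k$ span spaces containing the $\mathcal T$ and $\mathcal P$ of every scheme with $k$ products. The residual can be minimized over these spaces with no further products. □

## 3 A new subspace method for equality constrained quadratic programming

Let $Q$ be an orthonormal basis matrix of

$$\mathcal E=\operatorname{span}\{g,Ac\}+\operatorname{range}C,$$

so that $Q$ has at most $r+2$ columns. We define

$$Z_{ij}=B^iM^jQ,\qquad \mathcal W_k=\sum_{i+j\le k}\operatorname{range}Z_{ij},\qquad \Omega_{ij}=(B^iQ)^T(M^jQ).$$

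The space $\mathcal W_k$ has on the order of $(r+2)k^2$ generators. We shall optimize over it without forming them, using only the two sequences $B^iQ$ and $M^jQ$. Jarlebring et al. [11] put the range of a commutator into a starting block when solving generalized Sylvester equations. Our use of two short sequences is related to the polynomial evaluation method of Paterson and Stockmeyer [18].

If $z=\sum_{i+j\le k}Z_{ij}\zeta_{ij}$, we call the vectors $\zeta_{ij}$ *coordinates of degree $k$* for $z$. They need not be unique.

**Lemma 1** *We have $B\mathcal W_k+M\mathcal W_k\subseteq\mathcal W_{k+1}$. The matrices $\Omega_{ij}$ with $i+j\le 2k+2$ suffice to compute*

*(a) coordinates of degree $l+1$ for $Bz$ and $Mz$ from coordinates of degree $l\le2k+1$ for $z$;*

*(b) the inner product of two vectors given by coordinates of degree $k+1$.*

*Proof* The matrix $C$ is skew-symmetric and its range lies in $\mathcal E$. Hence $C=Q\Gamma Q^T$, where $\Gamma=Q^TCQ=\Omega_{11}^T-\Omega_{11}$. We also have $Q^TZ_{ij}=\Omega_{ij}$ and

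$$MB^i-B^iM=\sum_{a=0}^{i-1}B^aCB^{i-1-a}.$$

Therefore

$$BZ_{ij}=Z_{i+1,j},\qquad MZ_{ij}=Z_{i,j+1}+\sum_{a=0}^{i-1}Z_{a0}\,\Gamma\,\Omega_{i-1-a,j}. \tag{4}$$

This proves the inclusion and (a).

For (b), it is enough to compute $Z_{ij}^Tz=Q^TM^jB^iz$ when $i+j\le k+1$ and $z$ has coordinates of degree $k+1$. Repeated use of (a) gives coordinates $\zeta_{ab}$ of degree at most $2k+2$ for $M^jB^iz$. The required vector is then $\sum\Omega_{ab}\zeta_{ab}$. □

We seek the multiplier in the form $\lambda=tc+A^Ty$. The subspace subproblem is

$$\min_{d,y\in\mathcal W_k,\ t\in\mathbb R}\ \|Bd+My+tAc+g\|^2+d^TMd+2d^TAc+\|c\|^2. \tag{5}$$

Its objective equals $\operatorname{res}(d,\lambda)^2$. Since $g$ and $Ac$ lie in $\mathcal W_0$, Lemma 1 expresses it as an explicit nonnegative quadratic function of $t$ and the coordinates of $d$ and $y$.

**Algorithm 1** *(Two-sequence subspace algorithm)*

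Step 1 Choose a tolerance $\epsilon\ge0$. For independent standard Gaussian vectors $\omega_1,\omega_2,\dots$, compute $C\omega_1,C\omega_2,\dots$ until one lies in the span of its predecessors. Let $Q$ be an orthonormal basis matrix of the span of these vectors, $g$ and $Ac$. Put $k:=0$.

Step 2 Extend the sequences $B^iQ$ and $M^jQ$ up to $i,j=2k+2$, and form $\Omega_{ij}$ for $i+j\le2k+2$.

Step 3 Solve (5) in coordinates. If its value exceeds $\epsilon^2$, increase $k$ by one and return to Step 2.

Step 4 Evaluate $d=\sum_iB^i\big(\sum_jM^jQ\zeta_{ij}\big)$ by Horner's rule in $B$, and evaluate $y$ in the same way. Return $d$ and $\lambda=tc+A^Ty$.

The algorithm needs neither $r$ nor $k$ in advance.

**Theorem 1** *Let $B$ be symmetric and let $A$ be arbitrary. If $\rho_k\le\epsilon$, then with probability one Algorithm 1 returns a pair with $\operatorname{res}(d,\lambda)\le\epsilon$ after at most*

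$$7(r+2)(k+2)$$

*products with $B$, $A$ and $A^T$.*

*Proof* A vector $C\omega_i$ lies in a given proper subspace of $\operatorname{range}C$ with probability zero. Thus Step 1 almost surely uses $r+1$ Gaussian vectors and finds a basis of $\mathcal E$.

We claim that after $j$ products every scheme satisfies

$$\mathcal T\subseteq\mathcal W_j,\qquad \mathcal P\subseteq\operatorname{span}\{c\}+A^T\mathcal W_j.$$

This is clear for $j=0$. If it holds for $j$, then $Bv\in\mathcal W_{j+1}$ and $A^Tv\in A^T\mathcal W_j$ for $v\in\mathcal T$. For $\mu=tc+A^Ty$ with $y\in\mathcal W_j$, Lemma 1 gives $A\mu=tAc+My\in\mathcal W_{j+1}$. This proves the claim. The value of (5) is therefore at most $\rho_k^2$, and the algorithm reaches Step 4 at index $k$ or earlier.

Step 1 uses $6(r+1)+1$ products. All passes through Step 2 together use at most $3(2k+2)(r+2)$. Step 3 uses none, and Step 4 uses at most $2k+1$. The total is at most

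$$6(r+2)(k+2)+2k+2\le7(r+2)(k+2).\qquad\square$$

The method stores $O((r+1)(k+1))$ long vectors. Apart from the products, its work is linear in $n+m$ and polynomial in $r$ and $k$.

One may also give the schemes $b$ further starting vectors, such as the stored steps and the selected constraint gradients of [13]. After adding them to $\mathcal E$, the same proof gives Theorem 1 with $r+b$ in place of $r$.

## 4 Lower bound analysis

We now show that Theorem 1 and Proposition 1 have the right orders of growth. The algorithms are subject only to the following assumptions.

**Assumption 1** The algorithm is given $g$, $c$ and the whole matrix $A$. It learns about $B$ only through products $Bv$, and only these are counted.

**Assumption 2** The vectors $v$ and the output are measurable functions of the given data, the earlier answers, and a random seed independent of the problem.

In particular, the algorithm need not be a subspace scheme, and it may know the distribution of the problem. If (1) is itself a quadratic program, one product yields the objective value and gradient at any point. The bounds therefore also apply to quasi-Newton SQP methods, with gradient and function evaluations counted as products.

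We first record a standard property of Haar measure. The list of questions asked by a procedure, together with their answers, is called its *record*.

**Lemma 2** *Let $V_1,\dots,V_L$ be independent and uniform on $O(N)$. Suppose a deterministic procedure adaptively asks for products with these matrices and their transposes, at most $T<N$ for each index $j$. Given the record, the matrices are independent and $V_j$ has the law of $V_j^0R_j$. Here $V_j^0$ and a subspace $Y_j$ of dimension at most $T$ are determined by the record, and $R_j$ is uniform on the subgroup fixing every vector of $Y_j$.*

*The record is independent of $(\det V_1,\dots,\det V_L)$, and the first assertion also holds with $SO(N)$ in place of $O(N)$.*

*Proof* We use induction on the number of questions. An answer $V_jv=v'$ reveals $R_jv$. Given this vector, $R_j$ is uniform on a left coset of the subgroup fixing $Y_j$ and $v$, so we add $v$ to $Y_j$. An answer $V_j^Tv=v'$ restricts $R_j$ in the same way to the coset on which $V_jv'=v$, so we add $v'$ to $Y_j$. The other matrices are unaffected.

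Since $\dim Y_j<N$, the determinants are independent fair signs given the record. They are thus independent of it. Conditioning them to equal $1$ gives the last assertion. □

Next we need a hard unconstrained problem. Lower bounds proportional to the dimension are due to Braverman et al. [5]. We prove a version suited to the residual.

**Lemma 3** *For every even $p\ge4$ there is a random symmetric matrix $S$ of order $p$ such that $I\preceq S\preceq10^6p^3I$ and, almost surely, all eigenvalues of $S$ have multiplicity at most three. Any algorithm using fewer than $p/2$ products with $S$ finds an $x$ with $\|Sx+e_1\|\le3/4$ with probability at most $1/5$.*

*Proof* We use two consequences of the Weyl integration formula for even $p$ [14, Chap. 3]. A uniform orthogonal matrix of determinant $-1$ has the eigenvalue $1$, and its eigenvalues are almost surely distinct. For a uniform matrix in $SO(p)$, the eigenvalue angles in $[0,\pi]$ have intensity

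$$\frac1\pi\Big(1+2\sum_{j=1}^{p/2-1}\cos^2j\theta\Big)\le\frac p\pi. \tag{6}$$

Let $U$ be uniform among the orthogonal matrices of determinant $-1$. Put

$$S=I+\beta D(I-U)^T(I-U)D,\qquad D=\operatorname{diag}(\tau,1,\dots,1),$$

where $\tau=1/(20\sqrt p)$ and $\beta=140000p^3$. The bounds on $S$ are immediate. The eigenvalues of $2I-U-U^T$ almost surely have multiplicity at most two. The matrix $D$ maps an eigenspace of $S$ onto the kernel of $2I-U-U^T-\nu D^{-2}$ for some $\nu$. Since $D^{-2}-I$ has rank one, this kernel has dimension at most three.

Let $u$ be a unit vector with $Uu=u$. Up to sign it is uniform on the sphere, where a coordinate has density at most $\sqrt p/2$. Hence $|u_1|\ge1/(10\sqrt p)$ with probability at least $9/10$. On this event, the unit vector $\hat u=D^{-1}u/\|D^{-1}u\|$ satisfies $|\hat u_1|\ge2/\sqrt5>7/8$ and $S\hat u=\hat u$.

If in addition $\|Sx+e_1\|\le3/4$, then $\|x\|\ge|\hat u^Tx|\ge1/8$, and so $x^TSx\le\frac74\|x\|\le14\|x\|^2$. Since $14/(\beta\tau^2)=1/(25p^2)$, the vector $y=Dx$ satisfies

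$$y\ne0,\qquad \|(I-U)y\|\le\frac{\|y\|}{5p}. \tag{7}$$

Fix the seed of the algorithm. Running it and testing (7) takes at most $p-1$ products with $U$ and $U^T$. By Lemma 2, the probability of (7) is unchanged if $U$ is instead uniform on $SO(p)$. In that case (7) requires an angle with $2\sin(\theta/2)\le1/(5p)$, and hence $\theta\le\pi/(10p)$. By (6), this has probability at most $1/10$. Adding the two probabilities completes the proof. □

### 4.1 Case I: Few constraints

Here $m\le\sqrt n$. The next theorem shows that the loss is already proportional to the number of constraints.

**Theorem 2** *Let $m\ge4$ be even and let $q\ge m$ be an integer. There is a random problem (2) with $n=m(q+1)$, $B\succ0$, $A^TA=I$, $r\le2m$ and $\operatorname{res}(0,0)=1$, such that $\rho_{5q}=0$ almost surely. Under Assumptions 1 and 2, any algorithm using fewer than $mq/2$ products reaches a residual of at most $1/2$ with probability at most $1/5$.*

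*Proof* Take $S$ from Lemma 3 with $p=mq$. Let $F\in\mathbb R^{p\times m}$ be an independent Gaussian matrix divided by its norm, and let $\Delta=\operatorname{diag}(4,5,\dots,m+3)$. Put

$$B=\begin{bmatrix}S&F\\F^T&\Delta\end{bmatrix},\qquad A=\begin{bmatrix}0\\I\end{bmatrix},\qquad g=\begin{bmatrix}e_1\\0\end{bmatrix},\qquad c=0.$$

The inequality $2|x^TFy|\le\frac12\|x\|^2+2\|y\|^2$ gives $B\succeq\frac12I$. Also $r\le2\operatorname{rank}M=2m$.

For $d=(x,y)$ and any $\lambda$, we have

$$\|Sx+e_1\|\le\|Sx+Fy+e_1\|+\|y\|\le\sqrt2\operatorname{res}(d,\lambda). \tag{8}$$

A product with $B$ can be simulated by one product with $S$. Since $\sqrt2/2<3/4$, the lower bound follows from Lemma 3.

It remains to give a scheme. Two products yield $\mu_0=A^TBg=F^Te_1$, which almost surely has no zero entry. For $j=0,\dots,m-1$, compute $A\mu_j$, $BA\mu_j$ and $\mu_{j+1}=A^TBA\mu_j=\Delta\mu_j$. By the Vandermonde determinant, $\mu_0,\dots,\mu_{m-1}$ form a basis. Thus $\mathcal P=\mathbb R^m$, and $\mathcal T$ contains $(0,\mu)$ and $(F\mu,0)$ for every $\mu$. From any $(x,0)\in\mathcal T$, one more product now gives $(Sx+F\mu,0)$.

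The square matrix $[F,SF,\dots,S^{q-1}F]$ is almost surely nonsingular. Indeed, its determinant is a homogeneous polynomial in $F$, so it suffices to find one $F$ for which it is nonzero. Order an eigenbasis of $S$ by eigenvalue and distribute it cyclically into $m$ groups. Each group has $q$ distinct eigenvalues, by the multiplicity bound. Taking the sums of the groups as the columns of $F$ gives a product of Vandermonde determinants.

Hence $-S^{-1}e_1=\sum_{j<q}S^jF\xi_j$ for suitable vectors $\xi_j$. Horner's rule puts the solution $(-S^{-1}e_1,0)$ into $\mathcal T$ with $q-1$ more products, and its multiplier already lies in $\mathcal P$. The total is $3m+q+1\le5q$. □

### 4.2 Case II: Many constraints

The scheme in Theorem 2 uses many real coefficients adapted to the problem. When $m$ is proportional to $n$, a much larger gap occurs for a scheme described by a few bits.

We shall hide an approximate inverse of the reduced Hessian in a product of blocks of $B$. The idea of attaching useful but hard-to-locate information to a problem resembles the cheat sheets of Aaronson et al. [1]. The product is a matrix analogue of the iterated Even–Mansour cipher, and we analyze it in two halves, as Lampe et al. [12] do for permutations. Here the algorithm may query arbitrary real vectors and sees exact answers. We control what it learns by an entropy inequality.

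For a probability density $f$ on $SO(N)$, write $\operatorname{Ent}(f)=\int f\log f$. For a subspace $Y$, let $\Pi_Y$ be the orthogonal projector onto $Y$. Let $f_Y(Z)$ be the average of $f(RZ)$ over all $R\in SO(N)$ that fix every vector of $Y$.

The following inequality belongs to the family studied by Carlen et al. [6] and Barthe et al. [3]. We include their heat flow argument in the form that we need.

**Lemma 4** *Let $N\ge4$, and let $Y$ be a random subspace with finitely many values and $\mathbb E\,\Pi_Y\preceq\alpha I$. Every bounded probability density $f$ on $SO(N)$ satisfies*

$$\mathbb E\operatorname{Ent}(f_Y)\le2\alpha\operatorname{Ent}(f).$$

*Proof* Give $SO(N)$ the metric induced by the Frobenius inner product. Define the skew-symmetric matrix $\nabla f(Z)$ by $\langle\nabla f(Z),X\rangle=\frac{d}{dt}f(e^{tX}Z)|_{t=0}$ for skew-symmetric $X$, and put $\mathcal I(f)=\int\|\nabla f\|_F^2/f$.

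If $f^t$ is the heat flow started at $f$, then $\operatorname{Ent}(f)=\int_0^\infty\mathcal I(f^t)\,dt$. The flow commutes with translations, and hence with $f\mapsto f_Y$. It is therefore enough to prove $\mathbb E\,\mathcal I(f_Y)\le2\alpha\,\mathcal I(f)$ for smooth positive $f$.

Let $\pi_Y(X)=X-(I-\Pi_Y)X(I-\Pi_Y)$. The invariance of $f_Y$ gives $\nabla f_Y=\pi_Y(\nabla f_Y)$. Moreover, $\pi_Y$ commutes with conjugation by any $R$ fixing $Y$. Thus

$$\nabla f_Y(Z)=\int R^T\,\pi_Y\big(\nabla f(RZ)\big)\,R\,dR.$$

By the Cauchy–Schwarz inequality, $\mathcal I(f_Y)\le\int\|\pi_Y(\nabla f)\|_F^2/f$. Finally, for skew-symmetric $X$,

$$\mathbb E\|\pi_Y(X)\|_F^2\le2\,\mathbb E\|\Pi_YX\|_F^2\le2\alpha\|X\|_F^2.\qquad\square$$

From now on $N=2^s$ with $s\ge3$, and $\mathbb R^N=(\mathbb R^2)^{\otimes s}$. Let $J_1,\dots,J_{2s}$ be the matrices that act on a single factor by

$$\begin{bmatrix}1&0\\0&-1\end{bmatrix}\quad\text{or}\quad\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$

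Each is orthogonally similar to $J=\operatorname{diag}(I_{N/2},-I_{N/2})$, and so lies in $SO(N)$. Any two of them commute or anticommute.

If $P=J_{2s}^{a_{2s}}\cdots J_1^{a_1}$ with independent fair bits $a_i$, then $P^T=\pm P$, and every matrix $X$ satisfies

$$\mathbb E\,P^TXP=\frac{\operatorname{tr}X}{N}I. \tag{9}$$

Indeed, the average commutes with every $J_i$, which forces it to be diagonal with equal entries. This is the averaging identity behind the quantum one-time pad [2].

Let $h\ge1$ be an integer, $L=2h+1$ and $\ell=2sL$. We split a string $w\in\{0,1\}^\ell$ into $L$ consecutive groups of $2s$ bits, and let $P_1,\dots,P_L$ be the corresponding matrices $P$. For $V=(V_1,\dots,V_L)\in SO(N)^L$, put

$$W(w,V)=V_LP_L\cdots V_2P_2V_1P_1.$$

**Lemma 5** *Let $\bar W\in SO(N)$ and $0<\eta<1$. There is a random pair $(w,V)$ with $\|W(w,V)-\bar W\|\le2\eta$ almost surely and with the following property. Consider a deterministic procedure that does not see $w$ and asks for at most $T<N$ products with $V_j$ or $V_j^T$, for each $j$. The law of its record is within total variation distance*

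$$3N\left(\frac{2T}{N}\right)^{h/2}\sqrt{\log(3/\eta)} \tag{10}$$

*of its law for independent uniform $V_1,\dots,V_L\in SO(N)$.*

*Proof* Let $\chi$ be the uniform density on $\{Z\in SO(N):\|Z-I\|\le\eta\}$. The usual volume argument covers $SO(N)$ by at most $(3/\eta)^{N^2}$ translates of this set. Hence

$$\operatorname{Ent}(\chi)\le N^2\log(3/\eta). \tag{11}$$

Define a probability density on $SO(N)$ by

$$\Psi(W)=\int\chi(Z)\,\chi(\bar W^TWZ)\,dZ.$$

It vanishes unless $\|W-\bar W\|\le2\eta$. Let $\mathbb P_0$ be the law under which $w,V_1,\dots,V_L$ are independent and uniform, and write $\mathbb E_0$ for its expectation. Under $\mathbb P_0$, the matrix $W(w,V)$ is uniform. We may therefore give $(w,V)$ the law with density $\Psi(W(w,V))$ relative to $\mathbb P_0$. This proves the first assertion.

The likelihood ratio of $w$ together with the record is

$$\Lambda=\mathbb E_0\big[\Psi(W(w,V))\mid w,\text{record}\big].$$

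The distance to be estimated is at most $\mathbb E_0(1-\Lambda)_+$. The rest of the proof takes place under $\mathbb P_0$, where the record is independent of $w$.

Write $W=W''W'$ with $W'=V_hP_h\cdots V_1P_1$, and let $\Xi$ be an independent matrix with density $\chi$. Given $w$ and the record, let $f'$ and $f''$ be the densities of $W'\Xi$ and $(W'')^T\bar W\Xi$. A change of variables gives

$$\Psi(W''W')=\int\chi\big((W')^TZ\big)\,\chi\big(\bar W^TW''Z\big)\,dZ.$$

By Lemma 2, $W'$ and $W''$ are conditionally independent. Therefore

$$\Lambda=\int f'f''\ge\Big(\int\min\{f',f''\}\Big)^2\ge1-\|f'-f''\|_{L^1}.$$

Pinsker's inequality now gives

$$(1-\Lambda)_+\le\sqrt{2\operatorname{Ent}(f')}+\sqrt{2\operatorname{Ent}(f'')}. \tag{12}$$

Fix the record, and write $V_j=V_j^0R_j$ as in Lemma 2. Let $f$ be the conditional density of $Z=V_{j-1}P_{j-1}\cdots V_1P_1\Xi$. It is bounded and does not depend on $P_j$. We have

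$$V_jP_jZ=V_j^0P_j\,(P_j^TR_jP_j)\,Z,$$

and $P_j^TR_jP_j$ is uniform on the subgroup fixing $Y=P_j^TY_j$. The density of $V_jP_jZ$ is thus a translate of $f_Y$. By (9), the average of $\Pi_Y$ over $P_j$ is at most $(T/N)I$. Lemma 4 shows that the entropy, averaged over $P_j$, is at most $(2T/N)\operatorname{Ent}(f)$. Applying this $h$ times, we obtain

$$\mathbb E_0\operatorname{Ent}(f')\le(2T/N)^h\operatorname{Ent}(\chi). \tag{13}$$

For the second half, write

$$(W'')^T\bar W\Xi=P_{h+1}^T\,(V_{h+1}^TP_{h+2}^T)\cdots(V_{L-1}^TP_L^T)\,V_L^T\bar W\Xi.$$

By convexity, the density of $V_L^T\bar W\Xi$ has entropy at most $\operatorname{Ent}(\chi)$. Each $V_j^T$ has the form in Lemma 2, with $V_j^0Y_j$ in place of $Y_j$. The preceding argument applies to each of the $h$ factors in parentheses, so (13) also holds for $f''$. Combining (11)–(13) with Jensen's inequality and $2\sqrt2<3$ gives (10). □

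We can now prove the main lower bound.

**Theorem 3** *Let $0<\delta<1$. For infinitely many $n$ there are a matrix $A$ and a random symmetric matrix $B$ such that the columns of $A$ are distinct coordinate vectors,*

$$n/3\le m\le n/2,\qquad \tfrac12I\preceq B\preceq10^6n^3I,$$

*and the following statements hold with $k=O(\delta^{-1}\log n)$ and $T=n^{1-\delta}$.*

*(a) For almost every $B$, one subspace scheme with at most $k$ products achieves*

$$\operatorname{res}(d,\lambda)\le2^{-n}\operatorname{res}(0,0)\qquad\text{for all }g\text{ and }c.$$

*It stores a bounded number of vectors. Its coefficients come from a fixed finite set of rational numbers and are specified by at most $k$ bits, which do not depend on $g$ or $c$.*

*(b) Let $g=e_1$ and $c=0$. Under Assumptions 1 and 2, any algorithm using at most $T$ products achieves $\operatorname{res}(d,\lambda)\le\frac12\operatorname{res}(0,0)$ with probability at most $1/4$.*

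*The theorem also holds with $k=O(\log^2n)$ and $T=\Omega(n/\log^2n)$.*

*Proof* We construct the problem for general $s$ and $h$, and choose these parameters at the end.

*The problem.* Split the variables into blocks

$$E_0=\mathbb R^{N/2},\qquad E_1=\dots=E_{3\ell+3}=\mathbb R^N,$$

so that $n=(3\ell+\frac72)N$. We identify each block with its coordinate subspace of $\mathbb R^n$. The constraints fix all coordinates of $E_1,E_4,E_7,\dots$ and the last $N/2$ coordinates of $E_3,E_6,E_9,\dots$. The other coordinates are free. Thus $m=\frac32(\ell+1)N$, and $M$ is the projector onto the fixed coordinates. On $E_3,E_6,\dots$, the matrix $I-2M$ acts as $J$.

Take $S$ from Lemma 3 with $p=N/2$, and put

$$\bar W=\begin{bmatrix}(I-S^{-1})^{1/2}&-S^{-1/2}\\ S^{-1/2}&(I-S^{-1})^{1/2}\end{bmatrix},\qquad\kappa=10^6N^3,\qquad\eta=\frac{2^{-n}}{6\kappa^5}.$$

In an eigenbasis of $S$, the matrix $\bar W$ splits into plane rotations, so $\bar W\in SO(N)$. Given $S$, draw $(w,V)$ as in Lemma 5, and write $W=W(w,V)$.

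For $1\le b\le\ell$, write the matrix $J_i$ controlled by the bit $w_b$ as $F_b^TJF_b$, with a fixed orthogonal $F_b$. Define maps $G_t:E_{t-1}\to E_t$ by

$$G_1=\begin{bmatrix}I\\0\end{bmatrix},\qquad G_{3b}=F_b,\quad G_{3b+1}=F_b^T\quad(1\le b\le\ell),\qquad G_{6sj+2}=V_j\quad(1\le j\le L),$$

and let all other $G_t$ equal $I$. Let $B$ be the symmetric block tridiagonal matrix with diagonal blocks $S,4I,\dots,4I$ and subdiagonal blocks $G_1,\dots,G_{3\ell+3}$. It is determined by $S$ and $V$, and the bits $w$ do not appear in it.

Clearly $\|B\|\le\kappa$. In $d^TBd$, bound the first cross term by $\frac12\|d_0\|^2+2\|d_1\|^2$ and each remaining one by $\|d_{t-1}\|^2+\|d_t\|^2$. This gives $B\succeq\frac12I$.

*Proof of (a).* We say that $z\in E_t$ is moved up when it is replaced by $G_{t+1}z\in E_{t+1}$, and moved down when it is replaced by $G_t^Tz\in E_{t-1}$. Put $K=B-4I$. For $t\ge1$, the vector $Kz$ is the sum of the two moves, the upward one being absent in the last block. A scheme can separate them as follows.

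- Let $t$ be a multiple of three. The next block is fixed and the previous block is free. Hence $MKz$ is the upward move and, for $t>0$, $(I-M)Kz$ is the downward move. For $t=0$, the extra term $(S-4I)z$ is removed by $M$.
- Let $t$ not be a multiple of three, and let $z$ have been obtained by moving $z^-$. Then $Kz-z^-$ continues the motion in the same direction, because $G_t^TG_t=I$ and $G_{t+1}G_{t+1}^T=I$.

Starting from $z\in E_0$, move up to the last block. On the way, multiply by $I-2M$ in the block $E_{3b}$ whenever $w_b=1$. By the choice of the maps $G_t$, the result is $WG_1z$. Multiply it by $M$, and move down to $E_0$ with the same reflections. This produces $\tilde Sz$, where

$$\tilde S=G_1^TW^T\Pi WG_1,\qquad\Pi=\operatorname{diag}(0,I_{N/2}).$$

Since $G_1^T\bar W^T\Pi\bar WG_1=S^{-1}$ and $\|W-\bar W\|\le2\eta$, we have

$$\|\tilde S-S^{-1}\|\le4\eta. \tag{14}$$

Each direction uses $3(\ell+1)$ products with $B$ and at most $2\ell+1$ applications of $M$. Including the projection in the last block, $\tilde Sz$ costs at most $14\ell+12$ products.

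Now let $g$ and $c$ be arbitrary. Start at the feasible point $d=-Ac$, and write $z=(I-M)(Bd+g)$ for the projected gradient. Initially $\|z\|\le\sqrt2\,\kappa\operatorname{res}(0,0)$.

The restriction $\hat B$ of $B$ to the free coordinates is block diagonal. One block is $S$. Every other block acts on $E_{3b-1}$ and the free half of $E_{3b}$, and has the form

$$4I+\begin{bmatrix}0&X^T\\X&0\end{bmatrix},\qquad XX^T=I.$$

Its eigenvalues are $3$, $4$ and $5$. Take the three steps $d\leftarrow d-z/j$ for $j=3,4,5$, recomputing $z$ after each. They multiply $z$ by $\prod_j(I-\hat B/j)$. Afterwards $z\in E_0$ and $\|z\|\le\sqrt2\,\kappa^4\operatorname{res}(0,0)$.

Finally, set $d\leftarrow d-\tilde Sz$ and $\lambda=-A^T(Bd+g)$. The point $d$ is still feasible, and (14) gives

$$\operatorname{res}(d,\lambda)=\|z-S\tilde Sz\|\le4\eta\kappa\|z\|\le2^{-n}\operatorname{res}(0,0).$$

The starting point, the four projected gradients and the multiplier take $15$ products. The whole scheme therefore uses at most

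$$k=14(\ell+2) \tag{15}$$

products. It keeps a bounded number of vectors, and its coefficients depend only on $w$.

*Proof of (b).* Let $T<N/4$. The block $E_0$ of $Bd+A\lambda+g$ is $Sd_0+G_1^Td_1+e_1$, and $\|d_1\|\le\|A^Td\|$. As in (8), a residual of at most $1/2$ implies

$$\|Sd_0+e_1\|\le3/4. \tag{16}$$

Fix $S$ and the seed of the algorithm. A product with $B$ then requires one product with each $V_j$ and one with each $V_j^T$. The event (16) is determined by the resulting record. Apply Lemma 5, with $2T$ in place of $T$, to replace $V$ by independent uniform matrices.

After this replacement, $V$ is independent of $S$ and can be regarded as part of the seed. We obtain an algorithm that uses at most $T<p/2$ products with $S$, so Lemma 3 applies. In the original problem, the probability of (16) is therefore at most

$$\frac15+3N\left(\frac{4T}{N}\right)^{h/2}\sqrt{\log(3/\eta)}. \tag{17}$$

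*The parameters.* If $h\le6s$, then $n=O(Ns^2)$ and $\log(3/\eta)=O(n)$. Hence $\log(3/\eta)\le N^2$ for large $s$.

For the first version, take $h=\lceil12/\delta\rceil$ and $T=n^{1-\delta}$. For all large $s$, we have $4T/N\le N^{-\delta/2}$, and (15) gives $k=O(\delta^{-1}\log n)$.

For the second version, take $h=6s$ and $T=N/8$. Then $n=\Theta(Ns^2)$, so $k=O(\log^2n)$ and $T=\Omega(n/\log^2n)$.

In both cases $(4T/N)^{h/2}\le N^{-3}$. Thus (17) is at most $1/5+3/N$, which is below $1/4$ for all large $s$. □

We say that an algorithm *attains* $\rho_k$ on a class of problems if, on every member, it returns a residual of at most $\rho_k$ with probability at least $1/2$.

**Corollary 1** *Consider the problems (2) with $B\succ0$ and $A$ of full column rank, in all dimensions.*

*(a) Let $r\ge8$ and $k\ge5r$. On the problems with commutator rank at most $r$, the number of products needed to attain $\rho_k$ lies between $rk/48$ and $7(r+2)(k+2)$.*

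*(b) With no bound on the rank, this number is $2^{\Theta(k)}$ as $k\to\infty$.*

*Proof* The upper bounds follow from Proposition 1 and from the proof of Theorem 1, with Algorithm 1 stopped at index $k$.

For the lower bound in (a), apply Theorem 2 with $q=\lfloor k/5\rfloor$ and with $m$ the largest even integer not exceeding $r/2$. Then $q\ge m\ge4$, $m\ge r/4$ and $q\ge k/6$.

For (b), use the construction in Theorem 3 with $\delta=1/2$. Then (15) equals $14(98s+2)$, while $T\ge2^{s/2}$. Choose the largest $s$ for which (15) does not exceed the given $k$. □

## 5 Examples

We describe some classes on which Algorithm 1 is optimal up to a factor independent of $n$.

**Few constraints.** For any symmetric $B$, we have $r\le2m$. Algorithm 1 attains $\rho_k$ with $O((m+1)k)$ products, and Theorem 2 shows that the factor $m$ cannot be removed.

**Limited-memory matrices.** The matrices in [13] are multiples of the identity plus a term of rank at most $2\bar m$. Hence $r\le4\bar m$ for every $A$. Algorithm 1 attains $\rho_k$ with $O(\bar mk)$ products even when $m$ is close to $n$, and it takes all constraints into account.

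**Constant stencils.** Let $B$ be a symmetric Toeplitz matrix of half-bandwidth $b$. Let the $n-b$ columns of $A$ be consecutive shifts of one stencil of length $b+1$. Outside the first and last $2b$ rows, both $BM$ and $MB$ agree with the same product of convolutions. Thus $r\le4b$, although the constraints are many and $B$ need not be a low rank modification of a multiple of the identity.

**Comparison with MINRES.** The method can be much faster than MINRES even when $r=0$. Let $m=n=q^2$, $g=0$ and $c=(1,\dots,1)^T$. Let $B$ be diagonal, with $q$ distinct positive entries each repeated $q$ times, and let $A$ be a generic diagonal matrix. The KKT matrix splits into blocks of order two. It has $2n$ distinct eigenvalues, and the right-hand side has a nonzero component along each eigenvector. MINRES therefore needs $2n$ iterations to find the exact solution.

On the other hand, every polynomial in $B$ and $M$ equals one of degree at most $q-1$ in each matrix, by interpolation on the eigenspaces of $B$. Hence $\mathcal W_k$ stops growing by $k=2q-2$. With $\epsilon=0$, Algorithm 1 finds the exact solution with at most $28\sqrt n$ products.

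## 6 Conclusion

We have determined the cost of matching the best subspace scheme for an equality constrained quadratic program in two regimes. With commutator rank at most $r$, the cost is $O((r+1)k)$, and this order is sharp for $r\ge8$ and $k\ge5r$. With unrestricted rank, it is exponential in $k$. Thus the optimality of Krylov methods on each problem extends, up to a constant factor, to a fixed number of constraints and to limited-memory Hessians of fixed memory. No rule for choosing subspaces extends it to all problems.

We have not found the exact order of the cost for $\log r\ll k\ll r$. The hard problems are specially constructed, and the lower bounds make no claim about typical applications. Algorithm 1 uses monomial bases and an exact rank test, and we have not tested it numerically. A stable implementation, and an analysis for commutators that are only close to low rank, remain to be developed.

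## References

1. Aaronson, S., Ben-David, S., Kothari, R.: Separations in query complexity using cheat sheets. In: Proceedings of STOC 2016, pp. 863–876 (2016)
2. Ambainis, A., Mosca, M., Tapp, A., de Wolf, R.: Private quantum channels. In: Proceedings of FOCS 2000, pp. 547–553 (2000)
3. Barthe, F., Cordero-Erausquin, D., Ledoux, M., Maurey, B.: Correlation and Brascamp–Lieb inequalities for Markov semigroups. Int. Math. Res. Not. **2011**, 2177–2216 (2011)
4. Benzi, M., Golub, G.H., Liesen, J.: Numerical solution of saddle point problems. Acta Numer. **14**, 1–137 (2005)
5. Braverman, M., Hazan, E., Simchowitz, M., Woodworth, B.: The gradient complexity of linear regression. In: Proceedings of COLT 2020 (2020)
6. Carlen, E.A., Lieb, E.H., Loss, M.: A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. J. Geom. Anal. **14**, 487–520 (2004)
7. Dereziński, M., Epperly, E.N., Meyer, R.A.: The matrix-vector complexity of $Ax=b$. arXiv:2602.04842 (2026)
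8. Faber, V., Manteuffel, T.: Necessary and sufficient conditions for the existence of a conjugate gradient method. SIAM J. Numer. Anal. **21**, 352–362 (1984)
9. Grapiglia, G.N., Yuan, J., Yuan, Y.: A subspace version of the Powell–Yuan trust region algorithm for equality constrained optimization. J. Oper. Res. Soc. China **1**, 425–451 (2013)
10. Greif, C., Rees, T., Szyld, D.B.: GMRES with multiple preconditioners. SeMA J. **74**, 213–231 (2017)
11. Jarlebring, E., Mele, G., Palitta, D., Ringh, E.: Krylov methods for low-rank commuting generalized Sylvester equations. Numer. Linear Algebra Appl. **25**, e2176 (2018)
12. Lampe, R., Patarin, J., Seurin, Y.: An asymptotically tight security analysis of the iterated Even–Mansour cipher. In: Proceedings of ASIACRYPT 2012, pp. 278–295 (2012)
13. Lee, J.H., Jung, Y.M., Yuan, Y., Yun, S.: A subspace SQP method for equality constrained optimization. Comput. Optim. Appl. **74**, 177–194 (2019)
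14. Meckes, E.S.: The Random Matrix Theory of the Classical Compact Groups. Cambridge University Press, Cambridge (2019)
15. Nemirovsky, A.S.: On optimality of Krylov's information when solving linear operator equations. J. Complexity **7**, 121–130 (1991)
16. Ouyang, Y., Xu, Y.: Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Math. Program. **185**, 1–35 (2021)
17. Paige, C.C., Saunders, M.A.: Solution of sparse indefinite systems of linear equations. SIAM J. Numer. Anal. **12**, 617–629 (1975)
18. Paterson, M.S., Stockmeyer, L.J.: On the number of nonscalar multiplications necessary to evaluate polynomials. SIAM J. Comput. **2**, 60–66 (1973)
19. Salim, A., Condat, L., Kovalev, D., Richtárik, P.: An optimal algorithm for strongly convex minimization under affine constraints. In: Proceedings of AISTATS 2022 (2022)
20. Shamir, O.: A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874 (2026)
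21. Stoer, J., Yuan, Y.: A subspace study on conjugate gradient algorithms. Z. Angew. Math. Mech. **75**, 69–77 (1995)
22. Yuan, Y.: Subspace techniques for nonlinear optimization. In: Jeltsch, R., Li, T., Sloan, I.H. (eds.) Some Topics in Industrial and Applied Mathematics, pp. 206–218. Higher Education Press, Beijing (2007)
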